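# The Exact Speed at Which the VS-Loss Reaches the Cost-Sensitive SVM in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kini, Paraskevas, Oymak and Thrampoulidis proved that, on a fixed separable dataset, the minimizer of the vector-scaling (VS) loss over a ball of radius $R$ aligns with the cost-sensitive support-vector machine (CS-SVM) as $R\to\infty$. Known rates for such limits have dataset-dependent constants or deteriorate with the sample size $n$. We determine the exact rate when the dimension is proportional to $n$. The two directions are at distance $(\kappa+o(1))/R$, where $\kappa^2$ is the value of an explicit quadratic program and stays bounded away from zero and infinity as $n$ grows. Weights and additive logit adjustments change $\kappa$, and there is an essentially unique best choice, but no fixed choice improves the order $1/R$. The classes and groups may have different non-Gaussian laws, subject to concentration of quadratic forms. It follows that a radius of order $1/\eta$, independent of $n$, brings every group error within $\eta$ of that of the CS-SVM.

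## 1 Introduction

### 1.1 Motivation and contributions

The VS-loss of Kini et al. [KPOT21] adjusts cross-entropy for imbalanced data through weights, additive logit shifts and multiplicative logit scalings. Their Theorem 1 shows that only the scalings survive when the norm $R$ of a linear classifier tends to infinity, the limit being the CS-SVM. They then compute the errors of the CS-SVM as the sample size $n$ and the dimension $d$ grow together.

The order of these limits matters. A quantitative reading of their proof bounds the distance between the two directions by $O(\sqrt{\log n/R})$, which is vacuous at fixed $R$ for large $n$. Separability alone cannot remove the dependence on $n$. If the signed features are one copy of $e_1$ and $n-1$ copies of $e_2$, the SVM direction is $(e_1+e_2)/\sqrt2$, yet at each fixed $R$ the direction of the loss minimizer tends to $e_2$.

This leaves two questions. *On high-dimensional data, how large must $R$ be before the VS-loss behaves like the CS-SVM? How much can weights and additive shifts shorten the wait?* We answer both.

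- **The exact rate.** The distance is $\kappa/R$ to first order, with no logarithm of $n$, and we give a formula for $\kappa$ (Theorem 1). The conclusion of [KPOT21, Theorem 1] also holds along every sequence $R_n\to\infty$, however slow.
- **The role of additive adjustments.** Weights and shifts enter $\kappa^2$ through a quadratic polynomial with a strictly positive minimum (Proposition 1).
- **Generalization at finite norm.** All group errors are within $O(1/R)$ of explicit limits (Theorem 2).

### 1.2 Connections to related literature

**Rates of implicit bias.** Convergence of regularization paths to the max-margin direction goes back to [RZH03]. For gradient descent on a fixed generic dataset, the directional error is inversely proportional to the norm [SHN+18, JT21]. Wu et al. [WBTY25] show that the $\ell_2$ path merges with gradient descent under a condition on the support vectors. The constants in these results depend on the dataset. In our regime, sample points come arbitrarily close to the margin as $n$ grows, so expansions for a fixed dataset are not uniform in $n$. Xu et al. [XYR21] give upper bounds on how importance weights affect the speed.

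**High-dimensional asymptotics.** Sharp Gaussian results cover fixed regularization [SAH19, MKL+20] and max-margin classifiers [MRSY19], including imbalanced ones [KPOT21, LZZ25]. Universality of max-margin classification is proved in [MRSS23]. Non-Gaussian regularized problems are studied in [ML24, YLTL26, ZLTL26], and the description of a test score as a fixed projection plus Gaussian noise comes from that line of work. We prove the version we need in Appendix A. To our knowledge, the rate at which the path approaches its endpoint in this regime was not known, even for the ordinary logistic loss on Gaussian data.

**Techniques.** We use the entropic dual of exponential-type losses [CSM94, JT21], second-order sensitivity analysis [BS00], leave-one-out expansions [ElK18], Lindeberg replacement [HL23] and Gaussian comparison [TOH15, ABG+24]. Reaching the hard margin through spread-out dual variables is an idea of [MRSS23].

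## 2 Problem setup

**Data.** We observe independent examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\le n$. They are divided into a fixed number $K$ of *cells*, which are classes or class–group pairs. We condition on cell memberships, and cell $k$ contains $n_k=\pi_kn$ examples. An index $i$ inherits all quantities attached to its cell.

Each cell has fixed parameters $\omega_k,\Delta_k>0$ and $\iota_k\in\mathbb R$. Put
$$z_i=\Delta_iy_ix_i,\qquad \nu_k=\omega_ke^{\iota_k}.$$
In cell $k$ the vectors $z_i$ have a common law $P_k$ with covariance $\Sigma_k$, both of which may depend on $n$. We write $\|\cdot\|$ for Euclidean and Frobenius norms and $\|\cdot\|_p$ for $L^p$ norms of random variables.

**Assumption 1.** There are constants $L$ and $p>2$ such that $d\le Ln$ and $\pi_k\ge1/L$, and such that for $z\sim P_k$ and all symmetric $N$,
$$\|\mathbb Ezz^\top\|_{\rm op}\le L,\qquad \mathbb E\|z\|^2\ge n/L,\qquad \|z^\top Nz-\mathbb Ez^\top Nz\|_p\le L\|N\|.$$

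For bounded means, the last condition holds for bounded linear images of vectors with independent coordinates and bounded moments of some order above four [BS10, Lemma B.26]. It also holds for Lipschitz images of Gaussian vectors, such as random features.

**Fairness metrics.** The error on cell $k$ is $\mathcal R_k(w)=P_k(z^\top w\le0)$. Balanced error and the difference of equal opportunity are linear combinations of these.

### 2.1 Algorithms

The norm-constrained VS classifier and the CS-SVM are
$$w_R=\arg\min_{\|w\|\le R}\sum_i\omega_i\log\big(1+e^{\iota_i-z_i^\top w}\big),\qquad \hat w=\arg\min\{\|w\|:z_i^\top w\ge1\ \ \forall i\}.$$
As in [KPOT21, Theorem 1], an intercept can be included as a constant feature.

### 2.2 Learning regime

Let $\theta=(m,B_1,\dots,B_K)$ with $m\in\mathbb R^d$ and $B_l\in\mathbb R^{d\times d}$. For independent $z\sim P_k$ and $G\sim\mathcal N(0,1)$, define
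$$\sigma_k(\theta)=\Big(\sum_l\|\Sigma_k^{1/2}B_l\|^2\Big)^{1/2},\qquad b_k(\theta)=\frac{\operatorname{tr}(\Sigma_k^{1/2}B_k)}{\sqrt{n_k}},\qquad T_k(\theta)=z^\top m+\sigma_k(\theta)G.$$
The deterministic counterpart of the CS-SVM is the convex program
$$\min_\theta\ \tfrac12\|\theta\|^2\quad\text{subject to}\quad g_k(\theta):=\|(1-T_k(\theta))_+\|_2-b_k(\theta)\le0,\quad k\le K. \tag{1}$$
Let $\bar\theta$ be its solution. Put $q=\|\bar\theta\|$, $T_k=T_k(\bar\theta)$ and $\overline{\mathcal R}_k=\mathbb P(T_k\le0)$. We show below that $1/q$ predicts the margin and $\overline{\mathcal R}_k$ predicts the errors.

**Assumption 2.** Program (1) is feasible, $q\le L$, and $\overline{\mathcal R}_k\ge1/L$ for all $k$.

Boundedness of $q$ is necessary and sufficient for a nonvanishing margin (Lemma 4).

The isotropic two-class Gaussian mixture of [KPOT21], with a constant feature, satisfies both assumptions whenever $d/n\to\gamma$ exceeds its separability threshold $\gamma_\star$. To see this, take each $B_k$ proportional to the identity on the noisy coordinates. Then (1) is feasible if, for some $m$ and $\sigma>0$,
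$$\sum_k\pi_k\mathbb E(\Delta_k^{-1}-yx^\top m-\sigma G)_+^2<\gamma\sigma^2 .$$
On scaling $(m,\sigma)$ up, this becomes the condition $\gamma>\gamma_\star$. The variables $T_k/\Delta_k$ are Gaussian with bounded means and a common variance. That variance cannot tend to zero, because an intercept alone violates the constraint of one class.

## 3 Insights on the VS-loss

### 3.1 How fast is the CS-SVM reached?

Let $\pi_k\lambda_k$ be the multiplier of the $k$th constraint in (1). It is unique and positive by Lemma 5. Set
$$U_k^\circ=(1-T_k)_+,\qquad r_k=\|U_k^\circ\|_2,\qquad s_k=\mathbb P(T_k<1),\qquad A_k=\lambda_kU_k^\circ/r_k .$$
For a direction $\phi$ in the space of $\theta$, let $\dot\sigma_k(\phi)$ and $\dot T_k(\phi)$ be the directional derivatives at $\bar\theta$. Let $\phi^\perp$ be the component of $\phi$ orthogonal to $\bar\theta$, and put
$$Y_k(\phi)=\mathbf 1\{T_k<1\}\big(\log(\nu_k/A_k)-\dot T_k(\phi)\big).$$
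Define
$$\begin{aligned}\kappa^2=\min_\phi\ &\|\phi^\perp\|^2+\sum_k\frac{\pi_k\lambda_k}{r_k}\Big[\|Y_k(\phi)\|_2^2-b_k(\phi)^2+s_k\big(\sigma_k(\phi)^2-\dot\sigma_k(\phi)^2\big)\Big]\\ \text{subject to }&\ \mathbb E[A_kY_k(\phi)]=\lambda_kb_k(\phi),\quad k\le K.\end{aligned}\tag{2}$$
Like $q$, the number $\kappa\geq0$ is deterministic and may depend on $n$.

**Theorem 1 (Exact speed of VS-loss to CS-SVM).** *Let Assumptions 1 and 2 hold. There is a constant $C$, and for every $\eta>0$ a radius $R_0$, both independent of $n$, with the following property. For each $R\ge R_0$, with probability tending to one as $n\to\infty$, the data are separable and*
$$\frac{\kappa-\eta}{R}\ \le\ \Big\|\frac{w_R}{\|w_R\|}-\frac{\hat w}{\|\hat w\|}\Big\|\ \le\ \frac{\kappa+\eta}{R},\qquad\quad \sup_{R'\ge R}\Big\|\frac{w_{R'}}{\|w_{R'}\|}-\frac{\hat w}{\|\hat w\|}\Big\|\le\frac CR .$$

The proof views the VS dual as the CS-SVM dual plus an entropy penalty of strength $\varepsilon\approx q/R$. Bounding that entropy crudely gives only $R^{-1/2}$. We instead expand the optimal value to order $\varepsilon^2$, which determines the dual gap. The gap is half the squared distance to $\hat w$ plus a complementary-slackness term, and a leave-one-out argument shows that the latter is negligible.

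**Remark 1 (A closed form).** Take one cell with $z\sim\mathcal N(0,I_d)$ and $d/n=\gamma>1/2$. This is logistic regression with random labels. Here $\bar\theta=(0,qI/\sqrt d)$, and $U=(1-qG)_+$ satisfies $\mathbb EU^2=\gamma q^2$. Stationarity gives $r/\lambda=\gamma-\mathbb P(U>0)$. The component $\phi^\perp$ leaves the constraint in (2) unchanged and only adds to the cost. Hence
$$\kappa^2=\frac{1}{\gamma-\mathbb P(U>0)}\ \mathbb E\Big[\mathbf 1\{U>0\}\Big(\log U-\frac{\mathbb E[U\log U]}{\mathbb EU}\Big)^2\Big].$$

### 3.2 What do weights and additive shifts buy?

**Proposition 1 (Additive adjustments set the constant).** *Under Assumptions 1 and 2, $\kappa^2$ is a quadratic polynomial in $(\log\nu_k)_k$, invariant under a common shift. Moreover,*
$$c\Big(1+\max_{k,l}\Big|\log\frac{\nu_k}{\nu_l}\Big|\Big)\le\kappa\le C\Big(1+\max_{k,l}\Big|\log\frac{\nu_k}{\nu_l}\Big|\Big),$$
*where $c,C>0$ depend only on $K,L,p$. Hence the $\nu$ that minimizes $\kappa$ is unique up to a common factor.*

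For two classes this reads
$$\kappa^2=\kappa_0^2+\kappa_1^2\Big(\iota_+-\iota_-+\log\frac{\omega_+}{\omega_-}-h_\star\Big)^2$$
for some $h_\star$, with $\kappa_0,\kappa_1\ge c$. Kini et al. observed that additive shifts can accelerate the start of training. Along the regularization path their effect persists at large norms, but only in the constant.

## 4 Generalization analysis

**Theorem 2 (Group errors at finite norm).** *Under Assumptions 1 and 2, for each sufficiently large fixed $R$, with probability tending to one,*
$$\max_k|\mathcal R_k(w_R)-\overline{\mathcal R}_k|\le C/R .$$
*Also, $\mathcal R_k(\hat w)-\overline{\mathcal R}_k$ and $\mathcal R_k(w_{R_n})-\overline{\mathcal R}_k$ tend to zero in probability for every sequence $R_n\to\infty$.*

The numbers $\overline{\mathcal R}_k$ do not involve $\omega$ or $\iota$. Fixed weights and shifts therefore change balanced error and equal opportunity by only $O(1/R)$, however large the sample is.

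## 5 Concluding remarks

We replaced a qualitative limit by a first-order law whose constant stays bounded as the problem grows. The price is a distributional assumption, and the example in Section 1.1 shows that some hypothesis beyond separability is needed. The exact constant is obtained with $n\to\infty$ taken first. Gradient descent, multiclass losses and learned features are not covered.

## Organization of the supplementary material

1. Appendix A treats ridge-regularized problems with a fixed loss.
2. Appendix B passes to the hard margin.
3. Appendix C expands the deterministic value to second order and proves Proposition 1.
4. Appendix D proves Theorems 1 and 2.

We may assume that $p\le3$ and that $n$ is large. "W.h.p." means with probability tending to one as $n\to\infty$, all other parameters being fixed. Constants $c,C$ never depend on $n$. In Appendix A they may depend on the loss. Afterwards they do not depend on the loss parameters $\beta$ and $\varepsilon$.

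Let $Z$ have rows $z_i^\top$. For $a,a'\in\mathbb R^n$ put $\langle a,a'\rangle_n=a^\top a'/n$, $\|a\|_n^2=\langle a,a\rangle_n$ and $v(a)=Z^\top a/n$. We write $W_2$ for the quadratic Wasserstein distance.

Both for $z\sim P_k$ and for $z\sim\mathcal N(0,\Sigma_k)$, Assumption 1 gives
$$\|z^\top x\|_{2p}\le C\|x\|,\qquad \big\|\|z\|\big\|_{2p}\le C\sqrt n,\qquad \|z^\top Nz-\operatorname{tr}\Sigma_kN\|_p\le C\|N\|. \tag{3}$$
It also gives $\operatorname{tr}\Sigma_k\ge cn$, $\sigma_k(\theta)\le C\|\theta\|$ and $|b_k(\theta)|\le C\min\{\|B_k\|,\sigma_k(\theta)\}$.

## A Asymptotic analysis of regularized problems

### A.1 Preliminaries

**Lemma 1.** *W.h.p., $\|Z\|_{\rm op}\le C\sqrt n$, and $\|a\|_n\le C(\|v(a)\|+\langle|a|,1\rangle_n)$ for all $a$.*

*Proof.* By (3) and a union bound, using $p>2$, all $\|z_i\|^2$ lie in $[cn,Cn]$ w.h.p. We use the following consequence of [GLPT17, Theorem 2.1], obtained by taking their parameter $t$ to be a power of $n$ slightly below $\sqrt n$. Suppose independent vectors have norms at most $C\sqrt n$ w.h.p., and their unit marginals have bounded moments of an order above four. Then there is $\vartheta>0$ such that, for each $\rho\in(0,1]$, w.h.p.
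$$\Big|\big\|\textstyle\sum_ia_iz_i\big\|^2-\sum_ia_i^2\|z_i\|^2\Big|\le C\rho^\vartheta n\|a\|^2\quad\text{for all $\rho n$-sparse }a.$$
The case $\rho=1$ bounds $\|Z\|_{\rm op}$. For small $\rho$, write $a=a'+a''$, where $a'$ keeps the $\lfloor\rho n\rfloor$ entries of largest modulus. Then $\|v(a')\|\ge c\|a'\|_n$ and $\|v(a'')\|\le C\|a''\|_n\le C\rho^{-1/2}\langle|a|,1\rangle_n$. ∎

Call $\ell=(\ell_k)$ *admissible* if each $\ell_k$ is convex, nonnegative, independent of $n$, and has a Lipschitz derivative. Define
$$V(\ell)=\min_w\ \tfrac12\|w\|^2+\frac1n\sum_i\ell_i(z_i^\top w),\qquad \bar V(\ell)=\min_{\theta,\ \|U_k\|_2\le b_k(\theta)}\ \tfrac12\|\theta\|^2+\sum_k\pi_k\mathbb E\ell_k(T_k(\theta)+U_k),$$
with minimizers $w_\ell$ and $\theta_\ell$. Here $U_k$ is a function of $(z,G)$. After minimizing over $U_k$, the $k$th expectation is convex in $(m,\sigma_k,b_k)$ and even in $\sigma_k$, hence nondecreasing in $\sigma_k\ge0$. The second objective is therefore $1$-strongly convex in $\theta$.

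**Proposition 2.** *Under Assumption 1, for admissible $\ell$ and $\tilde\ell$, the following tend to zero in probability:*

(a) $V(\ell)-\bar V(\ell)$;

(b) *the $W_2$ distance between the law of $z^\top w_\ell$ given the data, for a fresh $z\sim P_k$, and the law of $T_k(\theta_\ell)$;*

(c) $\|w_\ell-w_{\tilde\ell}\|^2-\mathbb E\|w_\ell-w_{\tilde\ell}\|^2$.

Convolving a loss with a Gaussian of width $\eta$ changes it by $O(\eta^2)$ uniformly, and so moves the minimizers by $O(\eta)$. We may therefore assume that $\ell''$ is Lipschitz.

### A.2 Leave-one-out estimates

Fix bounded deterministic vectors $m$ and $h$. Let $o_i=z_i^\top m$, and let each $u_i$ be either $z_i$ or an independent $\mathcal N(0,\Sigma_i)$ vector. Consider
$$f(\xi)=\tfrac12\|\xi\|^2-h^\top\xi+\frac1n\sum_i\ell_i(o_i+u_i^\top\xi),$$
with minimizer $\hat\xi$. Deleting term $i$ gives $f^i$, with minimizer $\xi^i$ and Hessian $\mathsf H_i\succeq I$ at $\xi^i$. Put
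$$S_i=o_i+u_i^\top\xi^i,\qquad \tau_i=\operatorname{tr}(\Sigma_i\mathsf H_i^{-1})/n .$$
Comparison with $\xi=0$ shows that $\|\xi^i\|$, and hence $S_i$, is bounded in $L^{2p}$.

Let $\alpha(S,\tau)$ solve $\alpha=-\ell_i'(S+\tau\alpha)$, so that $|\alpha|\le|\ell_i'(S)|$. Let $\mathcal M(S,\tau)=\tau\alpha^2/2+\ell_i(S+\tau\alpha)$ be the Moreau envelope. Its partial derivatives are $-\alpha$ and $-\alpha^2/2$. All estimates below are uniform in $i$, $m$, $h$ and the choice of the $u_j$.

**Lemma 2.** *Let $\delta_i=\hat\xi-\xi^i$.*

(a) *$\mathbb E\|\delta_i\|^p\le Cn^{-p/2}$. If $N\succeq0$ is a function of the pairs $(o_j,u_j)_{j\ne i}$ with $\|N\|\le1$, then $\mathbb E\delta_i^\top N\delta_i=o(1/n)$, uniformly in $N$.*

(b) $-\ell_i'(o_i+u_i^\top\hat\xi)=\alpha(S_i,\tau_i)+o_P(1)$.

(c) $n\,\mathbb E[f(\hat\xi)-f^i(\xi^i)]=\mathbb E\mathcal M(S_i,\tau_i)+o(1)$.

*Proof.* Strong convexity gives $\|\delta_i\|\le|\ell_i'(S_i)|\,\|u_i\|/n$. This proves the moment bound, for any admissible loss.

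By (3), $\hat\tau=u_i^\top\mathsf H_i^{-1}u_i/n$ equals $\tau_i+O_P(n^{-1/2})$. Put $e=\alpha(S_i,\hat\tau)\mathsf H_i^{-1}u_i/n$. Conditioning on the other pairs gives $\sum_{j\ne i}(u_j^\top e)^4=O_P(1/n)$.

The first-order terms of $\nabla f(\xi^i+e)$ cancel, leaving $n^{-1}\sum_{j\ne i}O((u_j^\top e)^2)\,u_j$. The matrix with rows $u_j$ has operator norm $O_P(\sqrt n)$, so this gradient is $O_P(1/n)$. Thus $\|\delta_i-e\|=O_P(1/n)$, which gives (b).

Taylor expansion gives $n[f(\hat\xi)-f^i(\xi^i)]=\mathcal M(S_i,\tau_i)+o_P(1)$. The left side and $\mathcal M$ both lie in $[0,\ell_i(S_i)]$, so uniform integrability gives (c).

Finally, $\operatorname{tr}N\le\sqrt d$ implies $n\,e^\top Ne=O_P(n^{-1/2})$. Hence $n\delta_i^\top N\delta_i\to0$ in probability. This variable is bounded in $L^{p/2}$, which completes (a). ∎

**Lemma 3.** *Let $(o,u)$ be a fresh pair of either type from cell $k$. Given $\hat\xi$, the law of $o+u^\top\hat\xi$ is within $o_P(1)$ in $W_2$ of the law of*
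$$o+u^\top\mathbb E\hat\xi+\|\Sigma_k^{1/2}(\hat\xi-\mathbb E\hat\xi)\|\,G .$$

*Proof.* Fix $t\in\mathbb R$ and let
$$\psi(x)=\mathbb E\exp\big(\mathrm it(o+u^\top\mathbb E\hat\xi+u^\top x)+t^2x^\top\Sigma_kx/2\big).$$
For any random $|\chi|\le1$, (3) gives $\|\mathbb E\chi u\|\le C$ and $\|\mathbb E\chi(uu^\top-\Sigma_k)\|\le C$. Differentiating shows that three quantities are bounded on each fixed ball: the gradient of $\psi$, the *Frobenius* norm of its Hessian, and the operator norm of its third derivative.

Let $x_j$ be the Doob martingale of $\hat\xi-\mathbb E\hat\xi$. Its increments are $d_j=(\mathbb E_j-\mathbb E_{j-1})\delta_j$. By Doob's inequality it stays in a ball of radius $\rho$ with probability at least $1-C/\rho^2$.

On that event, Taylor-expand the real and imaginary parts of $\psi(x_j)-\psi(x_{j-1})$, inserting the indicator of $\|x_{j-1}\|\le\rho$.

- The linear terms form a martingale of variance $o(1)$, by Lemma 2(a) with $N=\nabla\psi\nabla\psi^\top$.
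- The quadratic terms have total $L^1$ norm $o(1)$, by Lemma 2(a) with $N=|\nabla^2\psi|$.
- The remainders total at most $C_\rho\sum_j\|d_j\|^p=o_P(1)$.

Thus $\psi(x_n)-\psi(0)\to0$ in probability, so the difference of the two characteristic functions tends to zero in probability at each $t$. Both laws have fourth moments $O_P(1)$. Laws with bounded fourth moment form a $W_2$-compact set, and the claim follows. ∎

### A.3 Proof of Proposition 2

**Step 1: replacement at a fixed mean.** Let $u_1,\dots,u_j$ be Gaussian and let $u_i=z_i$ for $i>j$. Let $F_j(m)$ be the minimum of $\mathbb Ef(\xi)$, with $h=0$, over square-integrable functions $\xi$ of the sample with $\mathbb E\xi=0$. Writing $w=m+\xi$ gives
$$\mathbb EV(\ell)=\min_m\ \tfrac12\|m\|^2+F_0(m),\qquad\text{attained at }m=\mathbb Ew_\ell. \tag{4}$$

If the constraint is changed to $\mathbb E\xi=x$, the value is convex in $x$ and lies in $[0,C(1+\|x\|^2)]$. It therefore has a bounded subgradient $h_j$ at $0$. Let $\Phi_j(h)=\mathbb E\min f$. Then $F_j=\max_h\Phi_j(h)=\Phi_j(h_j)$, and $\mathbb E\hat\xi=0$ when $h=h_j$. In particular,
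$$F_j-F_{j-1}\le\Phi_j(h_j)-\Phi_{j-1}(h_j).$$

The two problems on the right share $\xi^j$ and $\tau_j$, and $\|\mathbb E\xi^j\|=o(1)$. By Lemmas 2(a) and 3, in both problems the conditional law of $S_j$ is within $o_P(1)$ of that of $o_j+\|\Sigma_j^{1/2}\xi^j\|G$. Lemma 2(c) and uniform integrability make the difference $o(1/n)$. The reverse bound follows in the same way from $h_{j-1}$. Hence $F_0-F_n\to0$ uniformly over bounded $m$.

When all $u_i$ are Gaussian, sign symmetry gives $F_n(m)=\Phi_n(0)$.

**Step 2: the Gaussian problem.** We use the block form [ABG+24] of the convex Gaussian min-max theorem [TOH15]. Let $\psi$ be continuous and convex–concave on a product of compact convex sets. Let $\mathsf S_k\succeq0$, and let the matrices $\mathsf G_k$ and vectors $\mathsf g_k,\mathsf h_k$ be independent and standard Gaussian. Put
$$\mathsf P=\min_x\max_y\sum_ky_k^\top\mathsf G_k\mathsf S_kx+\psi(x,y),$$
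and define $\mathsf A$ by replacing each bilinear term with $\|\mathsf S_kx\|\,\mathsf g_k^\top y_k-\|y_k\|\,\mathsf h_k^\top\mathsf S_kx$. The theorem states that $\mathbb P(|\mathsf P-\mu|>\eta)\le2^K\mathbb P(|\mathsf A-\mu|\ge\eta)$ for all $\mu$ and $\eta>0$.

Condition on the $o_i$, and take $x=(\xi,t)$ with objective
$$\tfrac12\|\xi\|^2+\frac1n\sum_i\big[\ell_i(t_i)+y_i(o_i+u_i^\top\xi-t_i)\big].$$
Restrict the block of $y$ in cell $k$ to norm at most $\rho\sqrt{n_k}$, and let the compact set for $x$ exhaust the space. For a large constant $\rho$, we have $\mathsf P=\min f$ w.h.p. Indeed, the optimal multipliers $\ell_i'(t_i)$ obey $(\ell_i')^2\le C\ell_i$, so they satisfy the restriction.

For a law $P$ on $\mathbb R$, put
$$\Lambda_k(P,b)=\inf_{P'}\big\{\mathbb E_{P'}\ell_k+\rho\,(W_2(P,P')-b)_+\big\},$$
which is $\rho$-Lipschitz in both arguments. Let $\sigma_k(\xi)=\|\Sigma_k^{1/2}\xi\|$ and $b_k(\xi)=\mathsf h_k^\top\Sigma_k^{1/2}\xi/\sqrt{n_k}$. Maximizing over $y$ gives
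$$\mathsf A=\min_\xi\ \tfrac12\|\xi\|^2+\sum_k\pi_k\Lambda_k\big(\hat P_{k,\sigma_k(\xi)},b_k(\xi)\big),$$
where $\hat P_{k,\sigma}$ is the empirical law of $o_i+\sigma\mathsf g_{k,i}$ in cell $k$. Here Jensen's inequality reduces the infimum over $P'$ to one over vectors $t$.

The minimizer is bounded w.h.p. Uniformly over bounded $\sigma$, the law of large numbers lets us replace $\hat P_{k,\sigma}$ by the law of $z^\top m+\sigma G$. The objective then becomes a nondecreasing, locally uniformly continuous function of
$$\mathbf x(\xi)=\big(\|\xi\|^2,\ (\sigma_k(\xi)^2)_k,\ (-b_k(\xi))_k\big).$$

Define $\mathbf x(B)$ in the same way from $B=(B_1,\dots,B_K)$. All coordinates are convex functions. Hence the set of points dominating some $\mathbf x(\xi)$ is convex, and so is the set of points dominating some $\mathbf x(B)$.

Take nonnegative weights $(t_0,t_k,t_k')$ with $t_0\ge\eta$, and put $Q=(t_0I+\sum_kt_k\Sigma_k)^{-1}$. The minima of the weighted sum of coordinates over the two sets are
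$$-\tfrac14\Big\|Q^{1/2}\sum_kt_k'\Sigma_k^{1/2}\mathsf h_k/\sqrt{n_k}\Big\|^2\qquad\text{and}\qquad-\tfrac14\sum_kt_k'^2\operatorname{tr}(\Sigma_kQ)/n_k .$$
The second is the mean of the first, whose variance is $O(1/n)$. By a net argument they differ by $o_P(1)$ uniformly over bounded weights.

Raising $t_0$ by $\eta$ costs $O(\eta)$ at a bounded point. By the separation theorem, every bounded point of either set is therefore within $o_P(1)$ of the other set. So we may replace $\xi$ by $B$ in $\mathsf A$.

In the resulting deterministic problem we may take $b_k\ge0$ by changing the sign of $B_k$. The penalty $\rho(\|U_k\|_2-b_k)_+$ is then exact for large $\rho$, because shrinking $U_k$ by a bounded amount $x$ raises a bounded expected loss by at most $Cx$.

By uniform integrability, $\frac12\|m\|^2+F_n(m)$ is within $o(1)$ of the value of the program $\bar V(\ell)$ with $m$ held fixed. Now (4) and strong convexity give
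$$\mathbb EV(\ell)-\bar V(\ell)\to0,\qquad \|\mathbb Ew_\ell-m_\ell\|\to0,$$
where $m_\ell$ is the first component of $\theta_\ell$.

**Step 3: concentration.** Deleting example $i$ changes $V(\ell)$ by at most $\ell_i(S_i)/n$. The Efron–Stein inequality then gives (a).

The minimizers are bounded. Deleting example $i$ changes $\|w_\ell-w_{\tilde\ell}\|^2$ by linear forms in the two displacements $\delta_i$, with coefficients independent of $z_i$, plus $O(\|\delta_i\|^2)$. By Lemma 2(a) this change has second moment $o(1/n)$, which gives (c). The same argument shows that $m_\ell^\top\Sigma_k(w_\ell-\mathbb Ew_\ell)=o_P(1)$.

For (b), apply (a) to the features $(I+t\Sigma_k)^{-1/2}z_i$ with $|t|$ small. This adds $\frac t2w^\top\Sigma_kw$ to the random objective. After the same change of variables, and an orthogonal rotation of each $B_l$ on the right, it adds $\frac t2N(\theta)$ to the deterministic objective, where $N(\theta)=m^\top\Sigma_km+\sigma_k(\theta)^2$.

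The new random value is at most $V(\ell)+\frac t2w_\ell^\top\Sigma_kw_\ell$. By strong convexity, the new deterministic value is at least $\bar V(\ell)+\frac t2N(\theta_\ell)-Ct^2$. Using both signs of $t$ gives $w_\ell^\top\Sigma_kw_\ell=N(\theta_\ell)+o_P(1)$. Hence $\|\Sigma_k^{1/2}(w_\ell-\mathbb Ew_\ell)\|=\sigma_k(\theta_\ell)+o_P(1)$, and Lemma 3 gives (b). ∎

## B From soft to hard margins

Let $w_\beta$ and $\theta_\beta$ be the minimizers for the loss $\ell_\beta(t)=\frac\beta2(1-t)_+^2$. The dual of the CS-SVM maximizes
$$D(a)=\langle a,1\rangle_n-\tfrac12\|v(a)\|^2\quad\text{over }a\ge0 .$$

**Lemma 4.** *Let Assumption 1 hold and $q\le L$. Then $\lambda_k\le C$, $\|\theta_\beta-\bar\theta\|^2\le C/\beta$, and $\|\hat w\|-q\to0$ in probability. W.h.p., $\|w_\beta-\hat w\|^2\le C/\beta$ and*
$$D(a)\le\|a\|_n-c\|a\|_n^2\quad\text{for all }a\ge0. \tag{5}$$
*If instead $q\to\infty$, then $\|\hat w\|\to\infty$ in probability, where infeasibility counts as $\infty$.*

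*Proof.* Let $\theta^0=(0,(\Sigma_k^{1/2}/\sqrt n)_k)$ and $\theta'=2\theta+t\theta^0$. Then
$$(1-T_k(\theta'))_+\le2(1-T_k(\theta))_++(Ct|G|-1)_+,\qquad b_k(\theta')\ge2b_k(\theta)+ct .$$
The term $(Ct|G|-1)_+$ has $L^2$ norm $O(t^2)$. So for a small fixed $t$ there is $c_0>0$ with
$$g_k(\theta')\le2g_k(\theta)-c_0. \tag{6}$$
Taking $\theta=\bar\theta$ gives a bounded Slater point with uniform slack, so $\lambda_k\le C$.

The objective of $\bar V(\ell_\beta)$ is $\frac12\|\theta\|^2+\frac\beta2\sum_k\pi_k(g_k(\theta))_+^2$. Since $\frac\beta2g_+^2\ge\lambda g-\lambda^2/(2\beta)$, we get $0\le q^2/2-\bar V(\ell_\beta)\le C/\beta$. Strong convexity then bounds $\|\theta_\beta-\bar\theta\|$.

By Proposition 2, $V(\ell_\beta)\le q^2/2+1$ w.h.p. Thus for all $a\ge0$,
$$\langle a,1\rangle_n\le v(a)^\top w_\beta+\|a\|_n\|(1-Zw_\beta)_+\|_n\le C\|v(a)\|+C\beta^{-1/2}\|a\|_n .$$
For one large $\beta$, Lemma 1 now gives $\|a\|_n\le C\|v(a)\|$, which implies (5).

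The dual therefore has a maximizer with $\|a\|_n\le C$, and the data are separable. Since $V(\ell_\beta)=\max_{a\ge0}\{D(a)-\|a\|_n^2/(2\beta)\}$, we obtain $0\le\frac12\|\hat w\|^2-V(\ell_\beta)\le C/\beta$. This bounds $\|w_\beta-\hat w\|$. Letting $n\to\infty$ and then $\beta\to\infty$ gives $\|\hat w\|-q\to0$.

For the converse, suppose $\bar V(\ell_\beta)\le M$ with $\beta\ge CM$. Then $g_k(\theta_\beta)\le c_0/2$, and (6) gives $q\le C(1+\sqrt M)$. The claim follows from $V(\ell_\beta)\le\frac12\|\hat w\|^2$ and Proposition 2. ∎

## C Second-order expansion of the deterministic value

From now on both assumptions hold. We omit the cell index when it is clear, and write $\sigma_k=\sigma_k(\bar\theta)$.

Since $b_k(\bar\theta)\ge r_k\ge c$, we have $\sigma_k\ge c$ and $\|\bar B_k\|\ge c$. So the density of $T_k$ is bounded above, and is bounded below on each fixed compact interval.

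Let $H=\log(\nu/A)$ on $\mathcal S=\{T<1\}$ and $H=0$ elsewhere. Gaussian integration by parts gives $\mathbb E[U^\circ G]=-\sigma s$. The derivative of $g_k$ at $\bar\theta$ and the stationarity condition are
$$dg_k[\phi]=-\frac{\mathbb E[U_k^\circ\dot T_k(\phi)]}{r_k}-b_k(\phi),\qquad \langle\bar\theta,\phi\rangle=-\sum_k\pi_k\lambda_k\,dg_k[\phi]. \tag{7}$$

**Lemma 5.** *We have $\lambda_k\ge c$, and so $b_k(\bar\theta)=r_k$. The map $\phi\mapsto(dg_k[\phi])_k$ has a right inverse of norm at most $C$.*

*Proof.* Let $\phi_l$ keep the block $\bar B_l$ of $\bar\theta$ and vanish elsewhere. Put $J_{kl}=-\pi_k\lambda_kdg_k[\phi_l]$. Since $\dot\sigma_k(\phi_l)\ge0$, we have $J_{kl}\le0$ for $k\ne l$, and $J_{ll}\le C\lambda_l$. By (7), column $l$ sums to $\|\bar B_l\|^2\ge c$. Hence $\lambda_l\ge c$. Moreover $J$ is uniformly diagonally dominant by columns, so $\|J^{-1}\|\le C$. ∎

In particular, $A$ and $H$ are bounded in $L^4$. The constraints of (2) read $\lambda_kdg_k[\phi]=-\mathbb E[A_kH_k]$. They are solvable by Lemma 5, and they imply
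$$\langle\bar\theta,\phi\rangle=\mathcal H:=\sum_k\pi_k\mathbb E[A_kH_k].$$
Let $\mathcal Q(\phi)$ be the objective of (2) with $\|\phi\|^2$ in place of $\|\phi^\perp\|^2$. Its constrained minimum is
$$\mathcal K=\kappa^2+\mathcal H^2/q^2 .$$

### C.1 Proof of Proposition 1

Under the constraints, $\|Y_k\|_2^2-b_k(\phi)^2$ is the squared distance from $Y_k$ to the span of $A_k$. Also $\sigma_k(\phi)\ge|\dot\sigma_k(\phi)|$. Thus (2) minimizes a nonnegative quadratic in $(\phi,\log\nu)$ under affine constraints, and its value is quadratic in $\log\nu$.

Adding $t$ to every $\log\nu_k$ and $t\bar\theta$ to $\phi$ adds $tU_k^\circ$ to $Y_k$. This preserves the constraints and the cost, which proves the invariance. After such a shift, the upper bound follows from Lemma 5.

For the lower bound write $\phi=t\bar\theta+\phi^\perp$. In $L^2$,
$$Y_k=\mathbf 1_{\mathcal S_k}\,(\log\nu_k-t-\log A_k)+tU_k^\circ+O(\|\phi^\perp\|).$$
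The variable $A_k$ has density at least $c$ on $[1,2]$, where the functions $1$, $\log a$ and $a$ are linearly independent. So the distance from $Y_k$ to the span of $A_k$ is at least $c(1+|\log\nu_k-t|)-C\|\phi^\perp\|$. This proves the lower bound. A coercive quadratic has a unique minimizer, which gives the last claim. ∎

### C.2 The expansion

Let $\Omega_k(a)=a\log(a/\nu_k)-a$ and $\bar\Omega=\sum_k\pi_k\mathbb E\Omega_k(A_k)$. Call an admissible loss *$\varepsilon$-exponential* if
$$\sup_{0\le a\le\varepsilon^{-3}}\{a(1-t)-\varepsilon\Omega_k(a)\}-\varepsilon^3\ \le\ \ell_k(t)\ \le\ \varepsilon\nu_ke^{(1-t)/\varepsilon}\quad\text{for all }t.$$
From here on, $o(\cdot)$ refers to $\varepsilon\to0$, uniformly in $n$.

Put $\zeta=3\varepsilon\log(1/\varepsilon)$. We use the following bound twice. If $\mathbb P(|W-1|\le2\sqrt\varepsilon)\le C\sqrt\varepsilon$ and $\|W-W'\|_4\le C\varepsilon$, then
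$$\mathbb E\big[(\zeta+|W-W'|)^2\,\mathbf 1\{W\ge1,\ W'\le1+\zeta\}\big]\le C\varepsilon^{11/5}. \tag{8}$$
Indeed, the event forces $0\le W-1\le\zeta+|W-W'|$, so it has probability $O(\sqrt\varepsilon)$. Cauchy–Schwarz then gives the bound $C\zeta^2\varepsilon^{1/4}$.

**Lemma 6.** *Every $\varepsilon$-exponential loss satisfies $\|\theta_\ell-\bar\theta\|\le C\varepsilon$ and*
$$\bar V(\ell)=\tfrac12q^2-\varepsilon\bar\Omega+\tfrac12\mathcal K\varepsilon^2+o(\varepsilon^2).$$

*Proof.* Write $\theta=\bar\theta+\varepsilon\phi$, $U=U^\circ+\varepsilon Y$ and $t=T(\theta)+U$. Here $Y$ is any element of $L^2$, not necessarily $Y(\phi)$.

Write $\sigma(\theta)=\sigma+\varepsilon\dot\sigma(\phi)+\varepsilon^2\varsigma$. Convexity gives $\varsigma\ge0$. For bounded $\phi$, squaring gives $2\sigma\varsigma=\sigma(\phi)^2-\dot\sigma(\phi)^2+O(\varepsilon)$.

On $\mathcal S$ we have $t=1+\varepsilon(Y+\dot T(\phi))+\varepsilon^2\varsigma G$. Together with (7), this yields the exact identity
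$$\tfrac12\|\theta\|^2+\sum_k\pi_k\mathbb E[A_k(1-t_k)]-\tfrac12q^2=\tfrac12\varepsilon^2\|\phi\|^2+\sum_k\frac{\pi_k\lambda_k}{2r_k}\big[\Xi_k+2\varepsilon^2\sigma_ks_k\varsigma_k\big], \tag{9}$$
where
$$\Xi=2\varepsilon\big(rb(\phi)-\mathbb E[U^\circ Y]\big)=b(\theta)^2-\|U\|_2^2+\varepsilon^2\big(\|Y\|_2^2-b(\phi)^2\big). \tag{10}$$
For feasible $(\theta,U)$ we have $\Xi=2(rb(\theta)-\mathbb E[U^\circ U])\ge0$ by Cauchy–Schwarz.

*Upper bound.* Let $\phi_*$ attain $\mathcal K$, and take $\phi=\phi_*+\varepsilon\chi$ with $\chi$ bounded. Choose $U$ so that
$$t=1+\varepsilon H\ \text{ on }\mathcal S,\qquad t=\max\{T(\theta),1+\zeta\}\ \text{ off }\mathcal S .$$
The upper bound on $\ell$ gives $\mathbb E\ell(t)\le\mathbb E[A(1-t)]-\varepsilon\mathbb E\Omega(A)+C\varepsilon^4$.

On $\mathcal S$ we have $Y=Y(\phi)-\varepsilon\varsigma G$. Off $\mathcal S$, the $L^2$ norm of $Y$ is $o(1)$ by (8). Hence $Y=Y(\phi_*)+o(1)$ in $L^2$. Since $\phi_*$ satisfies the constraints of (2), identity (10) gives
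$$b_k(\theta)^2-\|U_k\|_2^2=\varepsilon^2\big(e_k-2r_k\,dg_k[\chi]+o(1)\big),$$
where $e_k$ is bounded and does not depend on $\chi$ or $\varepsilon$.

Given $\eta\in(0,1)$, use Lemma 5 to choose $\chi$ with $e_k-2r_kdg_k[\chi]=\eta$ for all $k$. Then $(\theta,U)$ is feasible for small $\varepsilon$, and (9) is at most $\frac12\varepsilon^2(\mathcal K+C\eta+o(1))$. Since $\eta$ is arbitrary, the upper bound follows.

*Lower bound.* Let $(\theta,U)$ be optimal, so that $\|t\|_2\le C$. On $\mathcal S$ put $x=H-(t-1)/\varepsilon$, and let $\bar x$ be $x$ clipped to $[-1,1]$. For $a=Ae^{\bar x}$,
$$[a(1-t)-\varepsilon\Omega(a)]-[A(1-t)-\varepsilon\Omega(A)]=\varepsilon A\big[(e^{\bar x}-1)(x-\bar x)+e^{\bar x}-1-\bar x\big]\ge c\varepsilon A\bar x^2 .$$
Use this $a$ in the lower bound on $\ell$ where $0<A\le\varepsilon^{-3}/3$, and use $\ell\ge0$ elsewhere. Since $\|A\mathbf 1\{A>\varepsilon^{-3}/3\}\|_2\le C\varepsilon^3$, we get
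$$\mathbb E\ell(t)\ge\mathbb E[A(1-t)]-\varepsilon\mathbb E\Omega(A)+c\varepsilon\mathbb E[A\bar x^2]-C\varepsilon^3 .$$

Compare this with the upper bound. All terms on the right of (9) are nonnegative, so
$$\|\phi\|\le C,\qquad 0\le\Xi\le C\varepsilon^2,\qquad \mathbb E[A\bar x^2]\le C\varepsilon .$$
Identity (10) then gives $\|Y\|_2\le C$.

On $\mathcal S$ we have $x=Y(\phi)-Y-\varepsilon\varsigma G$. Since $\mathbb P(0<A<\eta)\le C\eta$, it follows that $\mathbf 1_{\mathcal S}(Y-Y(\phi))\to0$ in probability. This variable is bounded in $L^2$, while $A$ and $Y(\phi)$ are bounded in $L^4$ and vanish off $\mathcal S$. Therefore
$$\mathbb E[AY]=\mathbb E[AY(\phi)]+o(1),\qquad \|Y\|_2^2\ge\|Y(\phi)\|_2^2-o(1).$$

By (10), $\phi$ satisfies the constraints of (2) up to $o(1)$. By Lemma 5, it is within $o(1)$ of a direction that satisfies them exactly. So (9) is at least $\frac12\varepsilon^2(\mathcal Q(\phi)-o(1))\ge\frac12\varepsilon^2(\mathcal K-o(1))$. ∎

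## D Proofs of the main theorems

### D.1 Proof of Theorem 1

Rescale the VS-loss as
$$\ell_k^\varepsilon(t)=\varepsilon M_k\log\big(1+e^{\iota_k-t/\varepsilon}\big),\qquad M_k=\omega_ke^{1/\varepsilon},$$
and let $v_\varepsilon=w_{\ell^\varepsilon}$. The vector $v_\varepsilon/\varepsilon$ minimizes the VS-loss plus a ridge penalty, so
$$w_R=v_\varepsilon/\varepsilon\quad\text{for }R=\|v_\varepsilon\|/\varepsilon. \tag{11}$$
Convex conjugation gives $\ell_k^\varepsilon(t)=\max_{0\le a\le M_k}\{a(1-t)-\varepsilon\Omega_k^\varepsilon(a)\}$, where
$$\Omega_k^\varepsilon(a)=\Omega_k(a)+\sum_{j\ge2}\frac{a^j}{j(j-1)M_k^{j-1}} .$$
The series lies in $[0,a^2/M_k]$ and decreases as $\varepsilon$ decreases. In particular, $\ell^\varepsilon$ is $\varepsilon$-exponential for small $\varepsilon$.

For $a\in\mathbb R^n$, write $\Omega(a)$ and $\Omega^\varepsilon(a)$ for the averages over coordinates. By duality, $v_\varepsilon=v(a^\varepsilon)$, where $a^\varepsilon$ maximizes $D-\varepsilon\Omega^\varepsilon$ and $a_i^\varepsilon=-(\ell_i^\varepsilon)'(z_i^\top v_\varepsilon)$.

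For $a\ge0$ define $X(a)=\bar\Omega-\Omega(a)$ and the dual gap
$$\Gamma(a)=\tfrac12\|\hat w\|^2-D(a)=\tfrac12\|v(a)-\hat w\|^2+\langle a,Z\hat w-1\rangle_n. \tag{12}$$
Both terms on the right are nonnegative. We always have $X\le C$, and by (5), $\Gamma(a)\le1$ implies $\|a\|_n\le C$. In Steps 1–4, $\varepsilon$ is small and fixed.

**Step 1: the dual gap.** Apply Proposition 2 and Lemma 6 to the $\varepsilon'$-exponential loss
$$t\mapsto\sup_{a\ge0}\{a(1-t)-\varepsilon'\Omega_k(a)-\varepsilon'^9a^2\}.$$
Weak duality shows that w.h.p., for all $a\ge0$,
$$\varepsilon'X(a)-\Gamma(a)\le\tfrac12\mathcal K\varepsilon'^2+o(\varepsilon'^2)+\varepsilon'^9\|a\|_n^2. \tag{13}$$
The same two results applied to $\ell^\varepsilon$ give, w.h.p.,
$$\varepsilon X(a^\varepsilon)-\Gamma(a^\varepsilon)\ \ge\ \varepsilon\big(\bar\Omega-\Omega^\varepsilon(a^\varepsilon)\big)-\Gamma(a^\varepsilon)\ \ge\ \tfrac12\mathcal K\varepsilon^2-o(\varepsilon^2)\ \ge\ 0. \tag{14}$$
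So $\Gamma(a^\varepsilon)\le C\varepsilon$, and therefore $\|a^\varepsilon\|_n\le C$.

Subtract (14) from (13) with $\varepsilon'=(1\pm\eta)\varepsilon$. This gives $|X(a^\varepsilon)-\mathcal K\varepsilon|\le C\eta\varepsilon+o(\varepsilon)/\eta$. Since $\eta$ is arbitrary, $X(a^\varepsilon)=\mathcal K\varepsilon+o(\varepsilon)$. Taking $\varepsilon'=\varepsilon$ in (13) and using (14) again, we obtain w.h.p.
$$\Gamma(a^\varepsilon)=\tfrac12\mathcal K\varepsilon^2+o(\varepsilon^2). \tag{15}$$
By (12), $\|v_\varepsilon-\hat w\|\le C\varepsilon$.

**Step 2: the slackness term is negligible.** Take $\beta=\varepsilon^{-6}$. By Lemmas 1 and 4, w.h.p.
$$\langle a^\varepsilon,Z\hat w-1\rangle_n\le\langle a^\varepsilon,(Zw_\beta-1)_+\rangle_n+C\varepsilon^3 .$$

Fix $i$. Let $S$ and $S'$ be the scores of $z_i$ under the minimizers for $\ell^\varepsilon$ and $\ell_\beta$ trained without example $i$. If $z_i^\top w_\beta>1$, deleting that example does not change $w_\beta$. Hence $(z_i^\top w_\beta-1)_+\le(S'-1)_+$.

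Put $\alpha=\alpha(S,\tau_i)$, formed with the loss $\ell^\varepsilon$. By Lemma 2(b), $a_i^\varepsilon-\alpha\to0$ in $L^2$ as $n\to\infty$, since both variables lie in $[0,M_i]$. Exchangeability within the cell and Step 1 then give $\limsup_n\mathbb E\alpha^2\le C$.

By Step 1, Proposition 2(b), and Lemmas 2(a) and 4, w.h.p. the other examples have the following property. Conditionally on them, $\|S-S'\|_4\le C\varepsilon$, and the law of $S'$ is within $C\varepsilon^3$ of that of $T_k$ in $W_2$. Conditionally, therefore,
$$\mathbb P(|S'-1|\le2\sqrt\varepsilon)\le C\sqrt\varepsilon,\qquad \mathbb P(S\le\tfrac12)\ge c .$$
For fixed $\varepsilon$, the contribution of the exceptional event to the expectations below vanishes as $n\to\infty$.

When $S\le\frac12$, the equation defining $\alpha$ gives
$$\alpha\ge\min\Big\{\frac1{4\tau_i},\ -(\ell_i^\varepsilon)'(\tfrac34)\Big\}\ge\tfrac14\min\{\tau_i^{-1},\varepsilon^{-3}\}.$$
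Since $\tau_i$ depends only on the other examples, it follows that
$$\limsup_n\mathbb E\min\{\tau_i^{-2},\varepsilon^{-6}\}\le C. \tag{16}$$
By (16) and Cauchy–Schwarz, the event $\{\tau_i<\varepsilon^3\}$ contributes at most $C\varepsilon^3$ to $\mathbb E[\alpha(S'-1)_+]$.

On the complementary event, the inequality $\alpha\le\nu_ie^{(1-S-\tau_i\alpha)/\varepsilon}$ implies
$$\alpha\le\nu_i\varepsilon^3+(1+\zeta-S)_+/\tau_i .$$
By (8), the conditional mean of $(1+\zeta-S)_+(S'-1)_+$ is at most $C\varepsilon^{11/5}$. Using (16) once more,
$$\limsup_n\mathbb E\langle a^\varepsilon,(Zw_\beta-1)_+\rangle_n\le C\varepsilon^{11/5}.$$

Markov's inequality, (12) and (15) now show that, with probability at least $1/2$ for large $n$,
$$\|v_\varepsilon-\hat w\|^2=\mathcal K\varepsilon^2+o(\varepsilon^2). \tag{17}$$
By Proposition 2(c), $\|v_\varepsilon-w_\beta\|$ concentrates around a deterministic value. Also $\|w_\beta-\hat w\|\le C\varepsilon^3$ w.h.p. So (17) holds w.h.p.

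**Step 3: the radial component.** Let $\mathcal E=n^{-1}\sum_i\ell_i^\varepsilon(z_i^\top v_\varepsilon)$ and $\mathcal A=\sum_k\pi_k\mathbb EA_k$. Then $\bar\Omega=-\mathcal H-\mathcal A$.

For $u$ near $1$ we have $V(u\ell^\varepsilon)\le V(\ell^\varepsilon)+(u-1)\mathcal E$. The loss $u\ell^\varepsilon$ is the rescaled VS-loss with weights $u\omega_k$. So Proposition 2 and Lemma 6 give, w.h.p.,
$$(u-1)\mathcal E\ge\varepsilon\mathcal A\log u-C\varepsilon^2 .$$
Taking $u=1\pm\eta$ with $\eta$ arbitrary shows that $\mathcal E=\varepsilon\mathcal A+o(\varepsilon)$. Since $\frac12\|v_\varepsilon\|^2=V(\ell^\varepsilon)-\mathcal E$, we get
$$\|v_\varepsilon\|-\|\hat w\|=\varepsilon\mathcal H/q+o(\varepsilon).$$
With $R=\|v_\varepsilon\|/\varepsilon$, this and (17) give, w.h.p.,
$$R^2\Big\|\frac{v_\varepsilon}{\|v_\varepsilon\|}-\frac{\hat w}{\|\hat w\|}\Big\|^2=\frac{\|v_\varepsilon\|}{\|\hat w\|}\cdot\frac{\|v_\varepsilon-\hat w\|^2-(\|v_\varepsilon\|-\|\hat w\|)^2}{\varepsilon^2}=\kappa^2+o(1). \tag{18}$$

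**Step 4: all smaller $\varepsilon$ at once.** Let $0<\varepsilon'\le\varepsilon$ and $a'=a^{\varepsilon'}$. By (14), $\Omega^{\varepsilon'}(a^\varepsilon)\le\Omega^\varepsilon(a^\varepsilon)\le\bar\Omega$. Comparing $a'$ with $a^\varepsilon$ in the dual problem at level $\varepsilon'$ gives
$$\Gamma(a')\le\Gamma(a^\varepsilon)+\varepsilon'X(a')\le C\varepsilon^2+\varepsilon X(a')_+ .$$
So $\Gamma(a')\le1$ and $\|a'\|_n\le C$. Inequality (13) at level $2\varepsilon$ then gives $\varepsilon X(a')_+\le\frac12\Gamma(a')+C\varepsilon^2$. Thus, on a single event of probability tending to one,
$$\sup_{0<\varepsilon'\le\varepsilon}\|v_{\varepsilon'}-\hat w\|\le C\varepsilon. \tag{19}$$

**Step 5: from $\varepsilon$ to $R$.** On compact subintervals of $(0,\infty)$, the function $(\ell^\varepsilon)'(t)$ is Lipschitz in $\varepsilon$, uniformly in $t$. By Lemma 1 and strong convexity, $v_\varepsilon$ is w.h.p. Lipschitz there, with a constant independent of $n$. A finite net therefore makes (18) hold simultaneously on any fixed such interval.

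We have $\|\hat w\|\in[c,C]$ w.h.p. By (19) and continuity, a given large $R$ equals $\|v_\varepsilon\|/\varepsilon$ for some $\varepsilon\in[c/R,C/R]$. Likewise, every $R'\ge R$ arises from some $\varepsilon'\le C/R$. The theorem now follows from (11), (18) and (19). ∎

### D.2 Proof of Theorem 2

Near $\bar\theta$, the variable $T_k(\theta)$ has bounded density. Integrating out $G$ shows that $\mathbb P(T_k(\theta)\le0)$ is Lipschitz in $\theta$ there. Also, if a law is at $W_2$ distance $\delta$ from a law with bounded density, their distribution functions differ by $O(\delta^{2/3})$.

Proposition 2(b) and the bound $\|\theta_{\ell^\varepsilon}-\bar\theta\|\le C\varepsilon$ of Lemma 6 therefore give $|\mathcal R_k(v_\varepsilon)-\overline{\mathcal R}_k|\le C\varepsilon$ w.h.p. A sufficiently fine net, as in Step 5, turns this into the first claim.

By Lemma 4 and Proposition 2(b), letting $\beta\to\infty$ after $n$, the law of $z^\top\hat w$ given the data approaches that of $T_k$ in $W_2$. By the second bound of Theorem 1, the same holds for $\|\hat w\|\,w_{R_n}/\|w_{R_n}\|$. Errors do not depend on the scale of a classifier, so the remaining claims follow. ∎
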